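# Limits to the efficiency gain from informative sampling on a noisy proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling on a proxy of the outcome can increase the information carried by each sampled unit. Morikawa, Terada and Kim derived the semiparametric efficiency bound for a given informative Poisson design when the law of the weights is unknown. We study how far the choice of design can lower this bound. Suppose first that the outcome and the proxy have a Gaussian copula with canonical correlations at most $\rho<1$. Apart from the finite population correction, a design can then reduce the $L^2$ norm of an influence function at most to the $L^{2-\rho^2}$ norm of a recentered version, and this exponent is sharp. For smooth, light-tailed location models with additive proxy noise $\sigma U$, the largest information per sampled unit at vanishing sampling fractions is $\{\kappa+o(1)\}/\sigma^2$ as $\sigma\to0$. The constant $\kappa$ is explicit and depends only on the law of $U$. With normal outcome and noise, this information is within $2/e$ of $1/\{e(1-\rho^2)\}$ for every $\rho$, whereas it is unbounded if the weight model is known. Under conditions on the noise density and the growth of the population, the same quantity gives the exact local minimax risk over all Poisson designs for a location parameter, and over all sequential two-phase designs for a slope near zero.

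*Keywords:* local minimax bound; optimal design; reverse hypercontractivity; two-phase sampling; weight model.

## 1. Introduction

Sampling frames often contain a proxy of the study variable, such as last year's payroll or an error-prone diagnosis. Inclusion probabilities that depend on the proxy make the design informative, and this can be an advantage. Suppose that the outcome and the proxy are normal with correlation $\rho$, and that the law of the proxy given the outcome is known. If a small fraction $f$ of the population is drawn from the two tails of the proxy, each sampled unit is worth about $2\rho^2\log(1/f)$ randomly sampled units for estimating the mean. The same calculation motivates selective genotyping (Lander and Botstein, 1989).

Analysts seldom know this law and rely on the sampling weights instead. Pfeffermann and Sverchkov (1999) and Kim and Skinner (2013) modified the weights to improve efficiency. Morikawa, Terada and Kim (2025), hereafter MTK, treated the weight $W$ as a random variable with an unrestricted conditional law. They obtained the semiparametric efficiency bound and estimators that attain it. For an outcome model, their bound depends on the design through the conditional *harmonic* mean $\bar\pi=1/E(W\mid X,Y)$ of the inclusion probability. A design that concentrates on extreme values of a noisy proxy makes this harmonic mean small. We ask how much can still be gained.

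The classical theory of optimal design concerns population totals (Godambe and Joshi, 1965; Isaki and Fuller, 1982). Gilbert, Yu and Rotnitzky (2014) and Wang, Wang and Miao (2023) minimized two-phase efficiency bounds for a given complete-data influence function. Armstrong (2022) showed that adaptive designs cannot improve on such optimized bounds at a fixed sampling fraction. In an outcome model, however, the best influence function changes with the design. For general models under noninformative sampling, Chiba and Morikawa (2026) proved that the bound is convex in the design and characterized its minimizers. Tao, Zeng and Lin (2020) found optimal two-phase designs for an exactly observed outcome, and Lotspeich et al. (2021) treated misclassified binary data. To our knowledge, the limit of the gain over all designs has not been evaluated for a continuous outcome whose proxy has an unknown error law.

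This article makes three contributions. First, under a Gaussian copula of any dimension, we bound the efficiency bound of MTK from below for every Poisson design and all three of their target parameters. For outcome models whose scores have enough moments, the gain is bounded, even if the proxy is released for the whole population.

Second, for smooth, light-tailed outcomes with additive noise, we find the exact limit of the optimal information as the noise becomes small. For normal location, allowing an unknown bias in the proxy gives the elementary cap $1/(1-\rho^2)$. As $\rho\to1$, the true value is smaller by the factor $e$, and an explicit design and estimator attain it. By contrast, the gain of the Horvitz–Thompson mean at vanishing sampling fractions is less than $1.58$ under every Poisson design.

Third, for location and for a slope near zero, we prove matching local minimax bounds when $n/N\to0$, $\log N=o(n^{1/5})$, and the noise has a density bounded below on an interval. These bounds cover all estimators and designs that change with $n$. For the slope they also cover sequential selection with the proxy fully observed.

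The main tool for the first result is the reverse hypercontractive inequality of Borell (1982). We also use a duality in the spirit of Elfving (1952), the familiar square-root allocation rule (see, e.g., Llorente et al., 2022), and a rotation argument from Kindler and O'Donnell (2012). The use of a single least favorable submodel for all sequential designs follows Armstrong (2022). Proofs are in Appendix A.

## 2. Basic setup

### 2.1. Notation

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,N$, be independent copies of a covariate $X$, an outcome $Y$ and a proxy $Z$. A Poisson design is a function $\pi(x,z)\in(0,1]$. Given the population, the sampling indicators $\delta_i$ are independent with success probabilities $\pi(X_i,Z_i)$. The weight is $W=1/\pi(X,Z)$, and $f(X)=E(\pi\mid X)$ is the conditional sampling fraction.

The analyst observes $X$ for all units and $(Y,W)$ for sampled units, and does not restrict the law of $Z$ given $(X,Y)$. This is Setting 1 of MTK.

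### 2.2. The efficiency bound for a fixed design

Let $\theta$ be a scalar target and $\mathcal D$ the set of its complete-data influence functions $D(X,Y)$. The target may be defined by an estimating equation, a regression model or a parametric outcome model. The efficient influence functions of MTK have the form $\delta WD+(1-\delta W)C(X)$, so their bound for $N$ times the variance is

$$
B(\pi)=\inf_{D\in\mathcal D,\;C\in L^2(X)}E\left[D^2+(W-1)\{D-C(X)\}^2\right].\tag{2.1}
$$

If $X$ is observed only in the sample, $C$ must be constant. If $N$ is unknown, $C=0$. Lower bounds for (2.1) therefore apply to these settings too.

If $Z$ is released for all units, $C$ may depend on $(X,Z)$ (Robins, Rotnitzky and Zhao, 1994). The bound becomes

$$
B_Z(\pi)=\inf_{D\in\mathcal D}E\left[D^2+(W-1)\operatorname{Var}(D\mid X,Z)\right]\le B(\pi).
$$

### 2.3. Information per sampled unit

Consider a one-parameter outcome model without covariates, with score $S=S(Y)$. Writing $H=D-C$ in (2.1) gives

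$$
B(\pi)=\inf\left\{E(WH^2)-(EH)^2:\ H\in L^2(Y),\ E(HS)=1\right\}.\tag{2.2}
$$

For a sampling budget $f\in(0,1)$, the best information per sampled unit is

$$
\Gamma_f=\sup_{\pi:\,E\pi\le f}\frac1{fB(\pi)}.
$$

Equal inclusion probabilities give the value $ES^2$. For a positive integrable function $q(Z)$, put $\bar q=1/E(1/q\mid Y)$, and define

$$
\Gamma=\sup_q\frac{E(\bar qS^2)}{Eq}.\tag{2.3}
$$

Lemma 3.1 shows that $\Gamma$ is the limit of $\Gamma_f$ as $f\to0$.

## 3. Lower bounds over all designs

### 3.1. Gaussian copula

We begin with the following condition.

**C1.** Given $X=x$, the variables $Y$ and $Z$ are functions of $\xi$ and $\zeta$, respectively. Here $\xi$ and $\zeta$ are jointly normal, each is a standard normal vector, and $\operatorname{Cov}(\xi,\zeta)=\rho I$ with $0\le\rho<1$. The functions may depend on $x$.

By adding coordinates, C1 covers every Gaussian copula whose canonical correlations are at most $\rho$, with arbitrary margins. It describes the true law and is not assumed by the analyst. Put

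$$
s=2-\rho^2,\qquad r=\frac{2-\rho^2}{1-\rho^2},\qquad \|H\|_{a\mid X}=\{E(|H|^a\mid X)\}^{1/a},
$$

so that $1/s+1/r=1$. Let $c_\rho=1+\sqrt2\,j_\rho$, where $j_\rho$ is the smallest integer for which $j_\rho\arccos(\rho^2)$ is at least a right angle.

**Theorem 3.1.** *Under C1, every Poisson design satisfies*

$$
B(\pi)\ge\inf_{D\in\mathcal D,\;C}E\left[\{E(D\mid X)\}^2+\Big\{\frac1{f(X)}-1\Big\}\|D-C(X)\|_{s\mid X}^2\right]\tag{3.1}
$$

*and*

$$
B_Z(\pi)\ge c_\rho^{-2}\inf_{D\in\mathcal D}E\left[\frac{\|D-E(D\mid X)\|^2_{s\mid X}}{f(X)}\right].\tag{3.2}
$$

Inequality (3.1) interpolates between the $L^2$ norm of noninformative sampling and the $L^1$ norm of ideal sampling proportional to size.

**Corollary 3.1.** *Under C1, for a one-parameter model for $Y$ given $X$ with score $S$,*

$$
\frac1{B(\pi)}\le E\left[\frac{f(X)}{1-f(X)}\|S\|_{r\mid X}^2\right],\qquad
\frac1{B_Z(\pi)}\le c_\rho^2\,E\left[f(X)\|S\|^2_{r\mid X}\right].
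$$

If $\|S\|_{r\mid X}$ is bounded, the information is thus at most a fixed multiple of the expected sample size, however large the frame is. Example 1 shows that the exponent $r$ cannot be lowered.

### 3.2. The exact constant under additive noise

We now work in the setting of §2.3. For $h\in L^2(Y,Z)$, write $\|h\|_*=E[\{E(h^2\mid Z)\}^{1/2}]$.

**Lemma 3.1.** *For any law of $(Y,Z)$,*

$$
\Gamma=\sup_{0\ne H\in L^2(Y)}\frac{\{E(HS)\}^2}{\|H\|_*^2}
=\min_{g:\,E(g\mid Y)=S}\ \operatorname*{ess\,sup}E(g^2\mid Z).\tag{3.3}
$$

*Moreover, $\Gamma_f\le\Gamma/(1-f)$, and $\Gamma_f\to\Gamma$ as $f\to0$.*

The minimizer $g$ is a score that moves $\theta$ and the weight model together. In that direction, no value of the proxy identifies a unit with information greater than $\Gamma$.

Consider the following two conditions.

**C2.** $Z=Y+\sigma U$, where $\sigma>0$ and $U$ is independent of $Y$ and is not constant.

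**C3.** $Y$ has a positive, twice continuously differentiable density $p$. The function $\tau=-p'/p$ tends to $\pm\infty$ as $y\to\pm\infty$, and $|\tau'|\le\lambda(1+|\tau|)$ for a constant $\lambda$.

Condition C3 holds, for example, if $p(y)\propto\exp(-|y|^b)$ with $b\ge2$. The score for location is $S=\tau$. Define

$$
m(a)=E(e^{aU})\,E(e^{-aU})\in[1,\infty],\qquad \kappa_\gamma=\max_{a\ge0}\frac{a^{2\gamma}}{m(a)}.
$$

When $Ee^{tY}<\infty$, let $E_t$ denote expectation under the law of $Y$ tilted by $e^{ty}$. Under C2, the choice $q=e^{tZ}$ has $\bar q=e^{tY}/E(e^{-\sigma tU})$. Hence

$$
\Gamma\ge E_t(S^2)/m(\sigma t).\tag{3.4}
$$

**Example 1 (Sharpness of the exponent).** Let $Y$ and $U$ be standard normal. Then $\rho^2=1/(1+\sigma^2)$ and $r=2+\sigma^{-2}$. Corollary 3.1 and Lemma 3.1 give $\Gamma\le\|S\|_r^2$. Take the score $S(y)=\operatorname{sign}(y-b)e^{by}$, which has mean zero. At $t=b/\sigma^2$, the right side of (3.4) equals $e^{rb^2}=\|S\|_r^2$. Equality therefore holds for every $\rho\in(0,1)$. Letting $b\to\infty$ shows that no smaller exponent works with any constant factor.

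The next theorem shows that exponential designs are asymptotically optimal for every noise law.

**Theorem 3.2.** *Assume C2 and C3. Let $S$ be locally bounded, with $|S(y)|/|\tau(y)|^\gamma\to1$ as $|y|\to\infty$ for some $\gamma\ge1$. Then $\Gamma<\infty$ for every $\sigma>0$, and*

$$
\lim_{\sigma\to0}\sigma^{2\gamma}\,\Gamma=\kappa_\gamma .
$$

*For the location score $S=\tau$, we also have $\Gamma\ge\kappa_1/\sigma^2$ for every $\sigma>0$.*

**Remark 3.1.** For location, the limit does not depend on $p$. Standard normal noise gives $\kappa_\gamma=(\gamma/e)^\gamma$, and Laplace noise of unit variance gives $\kappa_1=8/27$. Whenever $\operatorname{Var}U=1$, convexity of $x\mapsto\cosh\sqrt x$ yields

$$
m(a)=\min_b\,[E\cosh\{a(U-b)\}]^2\ge\cosh^2a .
$$

Hence $\kappa_1\le\max_a a^2/\cosh^2a=0.4392\ldots$, with equality for $U=\pm1$.

**Remark 3.2.** Some tail condition is necessary. For the scale parameter of a Laplace outcome with normal noise, $S=|y|-1$. Letting $t\uparrow1$ in (3.4) gives $\Gamma=\infty$.

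For the normal model we obtain bounds at every correlation, together with the dependence on the sampling fraction.

**Corollary 3.2.** *Assume C2, with $Y$ and $U$ standard normal and $S=Y$. For every $\sigma>0$,*

$$
\frac1{e(1-\rho^2)}\le\Gamma\le\frac1{e(1-\rho^2)}+\frac2e .\tag{3.5}
$$

*If $f\to0$ and $\sigma\to0$ at arbitrary relative rates, then*

$$
\Gamma_f=\{1+o(1)\}\max_{0\le u\le2\log(1/f)}ue^{-\sigma^2u}.\tag{3.6}
$$

The logarithmic gain of extreme sampling therefore stops when $2\log(1/f)$ reaches $\sigma^{-2}$.

**Remark 3.3.** In this normal model, releasing $Z$ raises the limiting information to exactly $1/(1-\rho^2)$. Indeed, $R=Y-E(Y\mid Z)$ is independent of $Z$, has variance $1-\rho^2$, and satisfies $E(R\mid Y)=(1-\rho^2)Y$. For $D\in\mathcal D$,

$$
1-\rho^2=E(DR)\le(1-\rho^2)^{1/2}E\{\operatorname{Var}(D\mid Z)^{1/2}\}.
$$

The Cauchy–Schwarz inequality then gives $fB_Z\ge1-\rho^2$. Equal probabilities with $D=Y$ attain this value as $f\to0$. Thus, as $\rho\to1$, the best Poisson design with the proxy withheld delivers a fraction $1/e$ of the information available when it is released.

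### 3.3. Local minimax bound

The preceding results optimize bounds derived for fixed designs. They do not cover cutoff sampling, designs that change with the sample size, or sequential selection. We now allow these possibilities.

Let $Y=\theta X+\varepsilon$, where $\varepsilon$ has a known density $p$ satisfying C3. The covariate $X$ is bounded and independent of $\varepsilon$, and has a known law with $EX^2=1$. Fix $\sigma>0$ and assume the following.

**C4.** The variable $\sigma U$ has a density $h$ that is bounded away from zero on some interval.

For $c>0$ and $0<\eta<1$, let $\mathcal P_n(c,\eta)$ be the set of laws of $(X,Y,Z)$ for which $|\theta|\le c/\sqrt n$ and the conditional density of $Z$ given $(X,Y)=(x,y)$ lies between $(1-\eta)h(z-y)$ and $(1+\eta)h(z-y)$. We consider two experiments.

* **Experiment I (location).** Here $X\equiv1$. The design is any Poisson design $\pi_n(Z)\in[0,1]$. The analyst knows $N$ and $\pi_n$, and observes $(Y,Z)$ for sampled units.
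* **Experiment II (slope in a two-phase study).** Here $EX=0$, and $Z_1,\dots,Z_N$ are all observed. Distinct units are selected one at a time, and $(X,Y)$ is measured on those units only. Selection and stopping may be randomized and may use all data observed so far.

In both experiments, the expected sample size must be at most $n$ under every law in $\mathcal P_n(c,\eta)$. Let $R_n$ be the infimum, over all such designs and all estimators, of $\sup_{\mathcal P_n(c,\eta)}E(\hat\theta-\theta)^2$.

**Theorem 3.3.** *Assume C3 and C4, and let $\Gamma$ be given by (2.3) for $Y\sim p$, $Z=Y+\sigma U$ and $S=\tau$. Let $n\to\infty$ with $n/N\to0$ and $\log N=o(n^{1/5})$. In both experiments, for every $c>0$ and $0<\eta<1$,*

$$
\frac1{\Gamma+10/c^2}\le\liminf nR_n\le\limsup nR_n\le\frac{(1+\eta)^2}{\Gamma}.
$$

Letting $c\to\infty$ and $\eta\downarrow0$ identifies the local minimax constant as $1/\Gamma$. In Experiment II, the constant $1/e$ of (3.5) therefore persists although the proxy is released and selection is unrestricted.

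**Remark 3.4.** The risk is discontinuous at $\eta=0$. With $\eta=0$ and normal errors and noise, sample an expected $n/2$ units at random from $\{Z>z_0\}$. Center $\sum_i\delta_iX_i$ at its mean under $\theta=0$, and divide by the derivative of its mean. The limit of $n$ times the risk of this estimator is at most $2\{P(Z>z_0)/p_Z(z_0)\}^2$, where $p_Z$ is the density of $Z$ at $\theta=0$. Since $z_0$ is arbitrary, $nR_n\to0$.

## 4. An explicit design and estimator

The constant $\kappa_1$ can be attained without fitting a weight model. In the regression model of §3.3, fix $t>0$ and put

$$
H_\pm(v)=e^{\pm tv}/E(e^{\pm t\varepsilon}),\qquad H_t=H_+-H_- .
$$

Let $\hat\theta$ solve

$$
\sum_{i=1}^N\delta_iW_iX_iH_t(Y_i-\theta X_i)=0 .
$$

If $X\equiv1$ and $p$ is symmetric, this gives

$$
\hat\theta=\frac1{2t}\log\frac{\sum_i\delta_iW_ie^{tY_i}}{\sum_i\delta_iW_ie^{-tY_i}},
$$

which uses neither $N$ nor $p$. The corresponding design is

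$$
W=1+\frac1{fq_t(Z)},\qquad q_t(z)=\frac12\left\{\frac{e^{tz}}{Ee^{tZ}}+\frac{e^{-tz}}{Ee^{-tZ}}\right\}.\tag{4.1}
$$

Given $t$ and $f$, it requires only the law of the proxy. Its weights are bounded, and $E\pi\le f$.

**Theorem 4.1.** *Assume C3. For any $\theta$ and any fixed weight model with bounded $W$, $\sqrt N(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance*

$$
V=E\{WX^2H_t(\varepsilon)^2\}/(4t^2).
$$

*Suppose further that $Z=\varepsilon+\sigma U$ up to an additive constant, that $U$ is independent of $(X,\varepsilon)$, and that $\kappa_1>0$ is attained at $a^*$. Under the design (4.1) with $t=a^*/\sigma$,*

$$
fV\le\frac{\sigma^2}{\kappa_1}+f\,\frac{EH_t(\varepsilon)^2}{4t^2}.
$$

The assumption on $Z$ holds under the nominal proxy law in Experiment I, and in Experiment II at $\theta=0$. By Theorem 3.2, the pair attains the optimal constant when first $f\to0$ and then $\sigma\to0$. For normal noise, $t=1/\sigma$.

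## 5. Numerical illustration

Table 1 evaluates the formulas for the normal location model, in which equal probabilities give information 1 per sampled unit.

The Horvitz–Thompson (HT) column is the upper bound $\|Y\|_s^{-2}$ from (3.1). The limits for $\Gamma$ are $\sigma^{-2}e^{\sigma^2-1}$, from (3.4), and $\|Y\|_r^2$. The next column comes from Remark 3.3. All these entries are limits as $f\to0$. The last column is $E(Y^2\mid\delta=1)$ when 1% of the population is taken from the two tails of $Z$. This is the information when the weight model is known.

**Table 1.** Information per sampled unit. Bounds are rounded outward.

| $\rho^2$ | HT, at most | $\Gamma$, at least | $\Gamma$, at most | $Z$ released | Known model, $f=0.01$ |
|---|---|---|---|---|---|
| 0.50 | 1.23 | 1.00 | 1.37 | 2 | 4.72 |
| 0.80 | 1.42 | 1.88 | 2.47 | 5 | 6.96 |
| 0.90 | 1.49 | 3.70 | 4.31 | 10 | 7.70 |
| 0.95 | 1.53 | 7.36 | 7.99 | 20 | 8.08 |

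By Theorem 3.3, the columns for $\Gamma$ also apply to Experiment II. If the proxy explains half of the outcome variance, no selection rule there gains more than 37% in local minimax efficiency over random sampling.

## 6. Conclusion

Under the stated copula or tail conditions, the harmonic mean in the bound of MTK limits what informative sampling can achieve. For additive noise, the small-noise limit is determined by the moment generating function of the noise, and exponential size measures attain it.

We have not found a closed form for $\Gamma$ in the normal model at a fixed correlation. Theorem 3.3 treats the slope only near zero, and treats the location parameter only under Poisson designs. The exact constants for nonzero slopes and for vector targets are left for future work.

## Appendix A. Technical proofs

We write $\lesssim$ for inequality up to a constant factor, and $\alpha$ for an arbitrarily small positive number.

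### Proof of Theorem 3.1 and Corollary 3.1

We use the following inequality of Borell (1982); see also Mossel, Oleszkiewicz and Sen (2013). Let $(\xi,\zeta)$ be as in C1, $F\ge0$, $0<b<a\le1$ and $\rho^2\le(1-a)/(1-b)$. Then

$$
\|E\{F(\xi)\mid\zeta\}\|_b\ge\|F(\xi)\|_a .
$$

Condition on $X$ and suppress it from the notation. For a function $H$ of $Y$, take $F=H^2$, $b=1/2$ and $a=s/2$. Together with the Cauchy–Schwarz inequality, this gives

$$
\|H\|_s\le E[\{E(H^2\mid\zeta)\}^{1/2}]\le\{f\,E(WH^2)\}^{1/2}.\tag{A.1}
$$

For $H=D-C$ we have $\operatorname{Var}H=\operatorname{Var}D$, so

$$
E\{D^2+(W-1)H^2\}=(ED)^2+E(WH^2)-(EH)^2 .
$$

Since $|EH|\le\|H\|_s$, (A.1) yields (3.1) after averaging over $X$.

For (3.2), again condition on $X$. Put $H=D-ED$ and $\Delta=E\{\operatorname{Var}(H\mid\zeta)^{1/2}\}$. By the variance decomposition and Jensen's inequality, an expected conditional standard deviation cannot increase when the conditioning σ-field is enlarged. Hence

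$$
E\{D^2+(W-1)\operatorname{Var}(D\mid Z)\}\ge E\{W\operatorname{Var}(D\mid Z)\}\ge\Delta^2/f.
$$

It remains to show that $\|H\|_s\le c_\rho\Delta$.

Let $\varphi$ be a right angle divided by $j_\rho$, and put $\rho'=(\cos\varphi)^{1/2}\ge\rho$. We can generate $\zeta$ by scaling, and adding independent noise to, a vector $\zeta'$ that is $\rho'$-correlated with $\xi$. Thus $E\{\operatorname{Var}(H\mid\zeta')^{1/2}\}\le\Delta$. Two copies $\xi_1,\xi_2$ of $\xi$ that are independent given $\zeta'$ have correlation $\cos\varphi$, and

$$
E|H(\xi_1)-H(\xi_2)|\le\sqrt2\,\Delta .
$$

Let $\tilde\xi$ be an independent copy of $\xi$. Apply the last bound to successive terms of the sequence $\xi\cos(i\varphi)+\tilde\xi\sin(i\varphi)$, $0\le i\le j_\rho$. This gives

$$
E|H|\le E|H(\xi)-H(\tilde\xi)|\le\sqrt2\,j_\rho\Delta.
$$

The first inequality in (A.1) now yields $\|H\|_s\le\Delta+E|H|\le c_\rho\Delta$.

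For the corollary, $E(S\mid X)=0$ and $E(DS)=1$. For every $C$, Hölder's inequality gives

$$
1=E\{(D-C)S\}\le E\big(\|D-C\|_{s\mid X}\|S\|_{r\mid X}\big).
$$

Apply the Cauchy–Schwarz inequality with the weights in (3.1) and (3.2). ∎

### Proof of Lemma 3.1

Let $\Gamma'$ be the supremum in (3.3). The Cauchy–Schwarz inequality gives

$$
\|H\|_*^2\le Eq\;E(H^2/q),\qquad\{E(HS)\}^2\le E(\bar qS^2)\,E(H^2/q).\tag{A.2}
$$

For $H=\bar qS\,1\{|\bar qS|\le j\}$, both $E(HS)$ and $E(H^2/q)$ equal $E(\bar qS^2;|\bar qS|\le j)$. The first inequality, with $j\to\infty$, shows that $\Gamma'\ge\Gamma$. Conversely, given $H$, take

$$
q=\{E(H^2\mid Z)\}^{1/2}+\alpha,\quad\text{so that}\quad Eq\;E(H^2/q)\le(\|H\|_*+\alpha)\|H\|_*.\tag{A.3}
$$

The second inequality in (A.2), with $\alpha\to0$, gives $\Gamma'\le\Gamma$.

If $E(g\mid Y)=S$ and $E(g^2\mid Z)\le A$, then $|E(HS)|=|E(Hg)|\le A^{1/2}\|H\|_*$. Thus $\Gamma\le A$.

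Suppose now that $\Gamma<\infty$. By the Hahn–Banach theorem, $H\mapsto E(HS)$ extends to a linear functional on $L^2(Y,Z)$ bounded by $\Gamma^{1/2}\|\cdot\|_*$. Since $\|\cdot\|_*\le\|\cdot\|_2$, the extension is represented by some $g\in L^2$, and $E(g\mid Y)=S$. Put $v=E(g^2\mid Z)$. Evaluating the functional at $g1\{v>\Gamma\}$ gives

$$
E(v;v>\Gamma)\le\Gamma^{1/2}E(v^{1/2};v>\Gamma).
$$

Hence $v\le\Gamma$ almost surely, which proves (3.3).

If $E\pi\le f$, then $(EH)^2\le fE(WH^2)$. From (2.2) and (A.2),

$$
\frac1{B(\pi)}\le\frac{E(\bar\pi S^2)}{1-f},\tag{A.4}
$$

so $\Gamma_f\le\Gamma/(1-f)$. Finally, bounded functions $H$ suffice in (3.3), because they are dense in $L^2(Y)$. For such $H$, the function $q$ in (A.3) is bounded, and $\pi=fq/Eq$ is a design for small $f$. Equations (2.2) and (A.3) give $\liminf_{f\to0}\Gamma_f\ge\Gamma$. ∎

### Proof of Theorem 3.2

Let $\nu$ be the law of $U$, and put $T=1+|\tau|$. Condition C3 implies

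$$
T(y+v)\le e^{\lambda|v|}T(y).\tag{A.5}
$$

The density $p_Z(z)=\int p(z-\sigma u)\,\nu(du)$ is positive and continuous. The conditional law of $U$ given $Z=z$ is $p(z-\sigma u)\,\nu(du)/p_Z(z)$.

*Step 1: lower bound for $\Gamma$.* Since $\tau\to\pm\infty$, all exponential moments of $Y$ are finite. Integration by parts gives $E_t\tau=t$, and Jensen's inequality gives $E_t|\tau|^{2\gamma}\ge|t|^{2\gamma}$. For $S=\tau$, (3.4) therefore gives $\Gamma\ge\kappa_1/\sigma^2$.

In general, $|S|\ge(1-\alpha)|\tau|^\gamma-K_\alpha$ for a constant $K_\alpha$. Minkowski's inequality and (3.4) with $t=a/\sigma$ yield $\liminf\sigma^{2\gamma}\Gamma\ge a^{2\gamma}/m(a)$ for each $a>0$.

*Step 2: the far tails.* For the upper bound we use (3.3) with $g=S(Y)k(Y,U)$, where $\int k(y,u)\,\nu(du)=1$. Choose compact intervals $J_-<J_+$ of positive $\nu$-measure, at distance $d>0$, inside some $[-K_0,K_0]$. Define

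$$
k_\infty(y,u)=\frac{1\{u\in J_-\}}{\nu(J_-)}\quad(y>0),\qquad
k_\infty(y,u)=\frac{1\{u\in J_+\}}{\nu(J_+)}\quad(y<0).
$$

Fix any $\sigma_0$ and let $\sigma\le\sigma_0$. By (A.5), there is $y_0$ such that $\tau(y-v)\gtrsim T(y)$ whenever $y\ge y_0$ and $0\le v\le2K_0\sigma_0$. For such $y$, and for $u\in J_-$ and $u'\in J_+$, integrating $\tau$ gives

$$
p(y+\sigma u-\sigma u')\ge p(y)e^{c_1\sigma T(y)}
$$

with a constant $c_1>0$. Thus $p_Z(y+\sigma u)\ge\nu(J_+)p(y)e^{c_1\sigma T(y)}$. The left tail is treated in the same way. For every set $\mathcal E\subset\{|y|\ge y_0\}$, it follows that

$$
E\big(S^2k_\infty^21\{Y\in\mathcal E\}\mid Z\big)\lesssim\sup_{y\in\mathcal E}T(y)^{2\gamma}e^{-c_1\sigma T(y)},\tag{A.6}
$$

uniformly in $Z$ and $\sigma\le\sigma_0$. Taking $k=1$ on $\{|y|<y_0\}$ and $k=k_\infty$ elsewhere proves that $\Gamma<\infty$.

*Step 3: the central region.* Fix $K\ge K_0$ and $A>0$. Put $M_K(a)=\int_{[-K,K]}e^{au}\nu(du)$. Use $k=k_\infty$ where $\sigma T(y)>A$, and elsewhere use

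$$
k(y,u)=\frac{1\{|u|\le K\}\,e^{-\sigma\tau(y)u}}{M_K\{-\sigma\tau(y)\}} .
$$

For small $\sigma$, (A.6) bounds the contribution of $\{\sigma T>A\}$ to $\sigma^{2\gamma}E(g^2\mid Z=z)$ by a constant times $\sup_{a>A}a^{2\gamma}e^{-c_1a}$.

The other region contributes only if some $y$ with $|y-z|\le K\sigma$ has $\sigma T(y)\le A$. In that case $a=\sigma\tau(z)$ is bounded. By C3 and (A.5), $\sigma\tau(z-\sigma u)=a+O(\sigma)$ for $|u|\le K$. Uniformly in these $z$ and $u$,

$$
\frac{p(z-\sigma u)}{p(z)}=e^{au}+o(1),\qquad
\frac{p_Z(z)}{p(z)}\ge M_K(a)+o(1),\qquad
\sigma^\gamma|S(z-\sigma u)|\le|a|^\gamma+o(1).
$$

The contribution is therefore at most

$$
\frac{|a|^{2\gamma}}{M_K(a)}\int_{[-K,K]}\frac{e^{-2au}}{M_K(-a)^2}\,e^{au}\,\nu(du)+o(1)
=\frac{|a|^{2\gamma}}{M_K(a)M_K(-a)}+o(1).
$$

Letting $\sigma\to0$ and then $A\to\infty$, we obtain

$$
\limsup_{\sigma\to0}\sigma^{2\gamma}\Gamma\le\max_a\frac{|a|^{2\gamma}}{M_K(a)M_K(-a)} .
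$$

The denominator is at least $\nu(J_-)\nu(J_+)e^{d|a|}$, so these continuous functions vanish at infinity uniformly in $K$. They decrease to $|a|^{2\gamma}/m(a)$ as $K\to\infty$. By compactness, the limit attains its maximum, and the maxima decrease to $\kappa_\gamma$. ∎

### Proof of Theorem 4.1

The estimating function has mean zero at the true $\theta$, because $E(\delta W\mid X,Y,W)=1$. It is decreasing in $\theta$, and the expectation of its derivative is $-2t$. Since $W$ and $X$ are bounded and $\varepsilon$ has all exponential moments, it and its first two derivatives have square-integrable envelopes near $\theta$. Consistency and asymptotic normality follow from the standard theory of monotone, smooth estimating equations (van der Vaart, 1998, Lemma 5.10 and Theorem 5.41).

For $Z=\varepsilon+\sigma U$, bound $q_t$ below by each of its two terms. Independence gives

$$
E\left\{\frac{H_\pm(\varepsilon)^2}{q_t(Z)}\right\}\le2\,E(e^{\pm tZ})\,E\{H_\pm(\varepsilon)^2e^{\mp tZ}\}=2m(\sigma t).\tag{A.7}
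$$

Adding a constant to $Z$ does not change $q_t(Z)$. Since $H_t^2\le H_+^2+H_-^2$, we get $fV\le m(\sigma t)/t^2+fEH_t^2/(4t^2)$. At $t=a^*/\sigma$, the first term is $\sigma^2/\kappa_1$. ∎

### Proof of Corollary 3.2

Inequality (3.4) reads $\Gamma\ge(1+t^2)e^{-\sigma^2t^2}$. For $\sigma\le1$, take $1+t^2=\sigma^{-2}$ to get

$$
\Gamma\ge\sigma^{-2}e^{\sigma^2-1}\ge\frac{1+\sigma^2}{e\sigma^2}=\frac1{e(1-\rho^2)}.
$$

For $\sigma>1$, the choice $t=0$ suffices.

The ratio $E|Y|^r/(r/e)^{r/2}$ increases in $r$, because the digamma function at $x+1/2$ exceeds $\log x$. Its limit is $\sqrt2$ by Stirling's formula. Hence

$$
\Gamma\le\|Y\|_r^2\le2^{1/r}r/e\le(r+1)/e .
$$

Since $r=1+1/(1-\rho^2)$, this proves (3.5).

For (3.6), put $\ell=2\log(1/f)$, and let $\Psi$ be the maximum on its right side. Note that $\Psi\to\infty$.

*Upper bound.* Let $S_1=Y1\{Y^2\le(1+\alpha)\ell\}$. The bound $\Gamma\le\|S\|_r^2$, applied to the score $S_1$, gives $E(\bar\pi S_1^2)\le f\|S_1\|_r^2$. Since $\bar\pi\le1$, (A.4) yields

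$$
(1-f)\Gamma_f\le\|S_1\|_r^2+f^{-1}E\{Y^2;Y^2>(1+\alpha)\ell\}=\|S_1\|_r^2+o(1).
$$

We have $Ee^{(1-\alpha)Y^2/2}=\alpha^{-1/2}$, and $1/r\ge(1-\alpha)\sigma^2$ for small $\sigma$. Therefore

$$
\|S_1\|_r^2\le\alpha^{-1/r}\max_{0\le u\le(1+\alpha)\ell}ue^{-(1-\alpha)u/r}\le\alpha^{-1/r}(1-\alpha)^{-2}\Psi .
$$

Since $r\to\infty$ and $\alpha$ is arbitrary, $\limsup\Gamma_f/\Psi\le1$.

*Lower bound.* Use the design (4.1) with $t^2=\min\{(1-\alpha)\ell,\sigma^{-2}\}$. For fixed $A$, take

$$
H(y)=H_+(y)1\{|y-t|\le A\}-H_-(y)1\{|y+t|\le A\}.
$$

With $\beta=P(|Y|\le A)$, we have $E(HY)=2t\beta$ and $fEH^2\le2fe^{t^2/2+tA}\to0$. By (2.2) and (A.7),

$$
fB(\pi)\le\frac{e^{\sigma^2t^2}+o(1)}{t^2\beta^2}.
$$

Finally, $t^2e^{-\sigma^2t^2}\ge(1-\alpha)\Psi$. Let $A\to\infty$ and $\alpha\to0$. ∎

### Proof of Theorem 3.3

Write $E_0$ for expectation under the nominal law $P_0$, in which $\theta=0$, $Z=Y+\sigma U$, and $X$ is independent of $(Y,Z)$. Let $b$ be a smooth probability density with compact support inside the interval in C4. The ratios $b/h$ and $b'/h$, set to zero off that support, are bounded.

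*Step 1: a bounded dual solution.* We claim that there is a bounded $k(y,z)$ with

$$
E_0(k\mid Y)=1,\qquad E_0(\tau^2k^2\mid Z)\le\Gamma+\alpha .\tag{A.8}
$$

Let $g$ attain the minimum in (3.3). Put $k^*=g/\tau$ where $\tau\ne0$, and $k^*=1$ elsewhere. For $j\ge1$, let $k_j=k^*1\{|k^*|\le j\}$ and $d_j=1-E_0(k_j\mid Y)$. Then $d_j$ is bounded, and $\tau d_j=E_0(g1\{|k^*|>j\}\mid Y)\to0$ in $L^2$. Define

$$
k=k_j+d_j(y)\frac{b(z-y)}{h(z-y)}\quad(|y|\le y_1),\qquad k=k_\infty\quad(|y|>y_1).
$$

This function is bounded and has conditional mean one given $Y$. By (A.6), the region $|y|>y_1$ contributes at most $\alpha/2$ to $E_0(\tau^2k^2\mid Z)$ if $y_1$ is large.

On $|y|\le y_1$, the term $\tau k_j$ has conditional second moment at most $\Gamma$. The conditional second moment of the correction term is at most $\sup(b^2/h)\,E_0(\tau d_j)^2/p_Z(z)$, and it is zero for $z$ outside a compact set. It therefore tends to zero uniformly as $j\to\infty$. Minkowski's inequality proves (A.8).

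*Step 2: a family with exact marginals.* Let $L_\theta(x,y)=p(y-\theta x)/p(y)$. In Experiment I, put

$$
\psi_\theta=1+(L_\theta-1)k .
$$

In Experiment II we must also preserve the law of $Z$, because it is observed $N\gg n$ times. Let $F$ be the distribution function of $p$, and define

$$
\bar L_\theta(y)=EL_\theta(X,y),\qquad \Lambda_\theta(y)=\frac{EF(y-\theta X)-F(y)}{p(y)},
$$

$$
\psi_\theta=1+(L_\theta-\bar L_\theta)k+\frac{(\bar L_\theta-1)\,b(z-y)-\Lambda_\theta\,b'(z-y)}{h(z-y)} .
$$

The last term, multiplied by $p(y)h(z-y)$, equals $\partial_y\{\Lambda_\theta(y)p(y)b(z-y)\}$. Its integral in $y$ is zero, and its integral in $z$ is $(\bar L_\theta-1)p$. The middle term averages to zero over $X$. Consequently,

$$
E_0(\psi_\theta\mid X,Y)=L_\theta\ \text{ in both experiments},\qquad E_0(\psi_\theta\mid Z)=1\ \text{ in Experiment II}.\tag{A.9}
$$

All estimates below are uniform in $|\theta|\le c/\sqrt n$, and a dot denotes differentiation in $\theta$. By (A.5), $|\log L_\theta|\le c_2n^{-1/2}T$ for a constant $c_2$. We also have

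$$
\ddot L_\theta=x^2(\tau^2-\tau')(y-\theta x)\,L_\theta,\qquad \dot\Lambda_\theta=-E\{XL_\theta(X,y)\}.
$$

Using C3, and $EX=0$ in Experiment II, we obtain

$$
|\dot L_\theta-x\tau|+|\dot\psi_\theta-x\tau k|\lesssim n^{-1/2}T^2e^{c_2n^{-1/2}T}.\tag{A.10}
$$

Let $\mathcal B=\{T(Y)>n^{1/5}\}$. Define $Q_\theta=\psi_\theta$ off $\mathcal B$, and $Q_\theta=L_\theta$ on $\mathcal B$. Off $\mathcal B$, (A.10) gives, uniformly,

$$
L_\theta=1+o(1),\qquad\psi_\theta=1+o(1),\qquad\dot\psi_\theta=x\tau k+o(1).\tag{A.11}
$$

For large $n$, $dP_\theta=Q_\theta\,dP_0$ is thus a probability law. By (A.9), its $(X,Y)$-marginal follows the regression model with parameter $\theta$. Since $Q_\theta/L_\theta\to1$ uniformly, it belongs to $\mathcal P_n(c,\eta)$.

In the tails, $|\tau'|\le2\lambda|\tau|$. Integrating gives $T\le\text{const}-2\lambda\log p$. Hence $E_0e^{T/(4\lambda)}\lesssim\int p^{1/2}<\infty$. Together with (A.10), this yields

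$$
P_0(\mathcal B)+E_0\left\{\frac{(|\dot L_\theta|+|\dot\psi_\theta|)^2}{L_\theta};\mathcal B\right\}\lesssim e^{-c_3n^{1/5}}\tag{A.12}
$$

for some $c_3>0$. Since $\log N=o(n^{1/5})$, the right side is smaller than every fixed power of $1/N$.

*Step 3: conditional information.* Let $g_\theta=\dot Q_\theta/Q_\theta$ and $\bar Q_\theta=E_0(Q_\theta\mid Z)$. Then

$$
E_\theta(g_\theta^2\mid Z)=E_0(\dot Q_\theta^2/Q_\theta\mid Z)/\bar Q_\theta.
$$

Let $\mathcal A=\{P_0(\mathcal B\mid Z)>1/n\}$, so that $P_0(\mathcal A)\le nP_0(\mathcal B)$. Off $\mathcal A$, we have $\bar Q_\theta\ge1-o(1)$. By (A.8), (A.11) and $EX^2=1$, for large $n$,

$$
E_\theta(g_\theta^2\mid Z)\le\Gamma+2\alpha+\Delta_\theta(Z),\qquad\Delta_\theta=E_\theta(g_\theta^21_{\mathcal A\cup\mathcal B}\mid Z).\tag{A.13}
$$

Off $\mathcal B$, we have $\dot Q_\theta^2/Q_\theta\lesssim n^{2/5}$. Hence (A.12) gives $NE_\theta\Delta_\theta\to0$.

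*Step 4: information in the data.* Let $I_n(\theta)$ be the Fisher information of the observed data under any admissible design. Their density is continuously differentiable in $\theta$, and (A.10) justifies differentiation under the integrals.

In Experiment I, the Cauchy–Schwarz inequality, the constraint $NE_\theta\pi_n\le n$, and (A.13) give

$$
I_n(\theta)=N\left[E_\theta(\pi_ng_\theta^2)+\frac{\{E_\theta(\pi_ng_\theta)\}^2}{1-E_\theta\pi_n}\right]
\le\frac{NE_\theta(\pi_ng_\theta^2)}{1-n/N}\le n\{\Gamma+2\alpha+o(1)\}.
$$

In Experiment II, the selection rule contributes a factor to the likelihood that is free of $\theta$. The score is

$$
\sum_{i=1}^NE_\theta(g_\theta\mid Z_i)+\sum_{i\text{ sampled}}\{g_\theta(X_i,Y_i,Z_i)-E_\theta(g_\theta\mid Z_i)\}.
$$

Given all proxies and the past observations, the next selected pair $(X_i,Y_i)$ has its conditional law given $Z_i$. In order of selection, the terms of the second sum are therefore martingale differences, and they are orthogonal to the first sum. By (A.13),

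$$
I_n(\theta)\le NE_\theta\{E_\theta(g_\theta\mid Z)\}^2+n(\Gamma+2\alpha)+NE_\theta\Delta_\theta .
$$

By (A.9), $E_0(\dot Q_\theta\mid Z)=E_0\{(\dot L_\theta-\dot\psi_\theta)1_{\mathcal B}\mid Z\}$. The Cauchy–Schwarz inequality and (A.12) then give

$$
E_\theta\{E_\theta(g_\theta\mid Z)\}^2=E_0\frac{\{E_0(\dot Q_\theta\mid Z)\}^2}{\bar Q_\theta}
\le E_0\left\{\frac{(\dot L_\theta-\dot\psi_\theta)^2}{L_\theta};\mathcal B\right\}=o(1/N).
$$

In both experiments, then, $I_n(\theta)\le n\{\Gamma+2\alpha+o(1)\}$, uniformly over designs.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared-error risk below by $1/(\sup_\theta I_n+J)$. Here $J$ is the Fisher information of a continuously differentiable prior density that vanishes at the endpoints. The prior proportional to $(1-n\theta^2/c^2)^2$ on $|\theta|\le c/\sqrt n$ has $J=10n/c^2$. Letting $\alpha\to0$ proves the lower bound.

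*Step 5: upper bound.* Take a bounded $H$ with $E_0(H\tau)=1$, and let $q$ be as in (A.3). Fix $\beta>1+\eta$, and use the Poisson design $\pi_n=nq/(N\beta E_0q)$. It is available in both experiments for large $n$.

The nominal law at $\theta$ converges to $P_0$ in total variation as $\theta\to0$. Every fixed, bounded, nonnegative function $G$ therefore satisfies $EG\le(1+\eta)E_0G+o(1)$, uniformly over $\mathcal P_n(c,\eta)$. In particular, the expected sample size is eventually at most $n$. Put

$$
\hat\theta=\frac1N\sum_{i=1}^N\delta_iW_iX_iH(Y_i)-E_0\{XH(Y)\}.
$$

By (A.10), its mean is $\theta+O(1/n)$. By (A.3),

$$
n\operatorname{Var}\hat\theta\le\beta(1+\eta)(\|H\|_*+\alpha)\|H\|_*+o(1).
$$

Let $\beta\downarrow1+\eta$ and $\alpha\downarrow0$. By Lemma 3.1, $\|H\|_*^2$ can be taken arbitrarily close to $1/\Gamma$. ∎
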